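# Sensitivity Analysis for Optimization Problems in Hilbert Spaces with Two Moving Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Directional differentiability of solutions and Lagrange multipliers is studied for problems with a bilateral constraint whose bounds move independently and may touch. The constraint space is a vector lattice with continuous lattice operations, and a nondegeneracy condition and a strong second order condition are assumed. If the gap between the bounds changes affinely, or more generally satisfies a domination condition, then differentiability holds exactly when the reference multiplier attains its supremum on a certain order interval. Otherwise the difference quotients of the solutions tend to infinity in norm. The lattices in which differentiability holds for all directionally differentiable bounds are those with bounded order intervals. The results are applied to the double obstacle problem and to optimal control.

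**Key words:** sensitivity analysis, bilateral constraints, vector lattices, obstacle problem, optimal control

**AMS Subject Classifications:** 49K40, 90C31, 49J40

## 1 Introduction

The subject of this paper is the dependence on a parameter $p$ of the solutions of

$$
\begin{aligned}
\min\ & f(x,p)\\
\text{subject to }\ & e(x,p)=0,\quad g(x,p)\le 0,\\
& z_1(p)\le b(x,p)\le z_2(p).
\end{aligned}\tag{$\mathcal P_p$}
$$

Here $x$ varies in a Hilbert space, $g$ has finitely many components, and $b$ takes values in an ordered Hilbert space $Z$. Colonius and Kunisch [8, Theorem 2.4] proved that the solution and its multipliers are directionally differentiable for constant $z_1,z_2$, under surjectivity, coercivity and polyhedricity hypotheses. A common translation of the bounds, or a rescaling by an order isomorphism of $Z$, can be absorbed into $b$. A general change of the gap $d(p)=z_2(p)-z_1(p)$ cannot. Such changes occur when one of two obstacles is moved or when a tolerance is relaxed.

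We determine when differentiability persists. The space $Z$ is assumed to be a vector lattice in which $z\mapsto z^+$ is continuous, as are $L^2$, $H^1$ and $H^1_0$. Let $\eta_0$ be the multiplier of the bilateral constraint at the reference parameter $p_0$, and let $\delta$ be the derivative of the gap in a direction $q$. Under a nondegeneracy condition and a strong second order condition, and for directionally differentiable data, the results are as follows.

1. Solution and multipliers are differentiable in the direction $q$ if and only if the projection of one fixed point onto the moving interval is. The derivative then solves a linearized optimality system without curvature term.
2. If the gap is affine along the ray, or satisfies the domination condition (H5) below, this happens if and only if $\langle\eta_0,\cdot\rangle$ attains its supremum on $[0,|\delta|]$. If the supremum is not attained, the difference quotients of the solutions tend to infinity in norm.
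3. Differentiability holds for all such problems and all directionally differentiable bounds if and only if the order intervals of $Z$ are bounded. They are bounded in $L^2$, but not in $H^1$.

The bounds may touch or coincide, and strict complementarity is not required.

Our use of truncations goes back to Mignot [13] and Haraux [11]; for general lattices it was developed by Wachsmuth [15]. The passage from a linearized system to the nonlinear one follows Robinson [14], as in [8, 12].

For a fixed admissible set, much more is known today than in [8]. We refer to the monograph [4], to the characterizations by second order epi-derivatives in [6, 10], and to [3, 7] for bilateral obstacle problems with fixed obstacles. A single moving obstacle is treated in [2]. Results for general moving sets and functionals [1, 9] assume a differentiability property of the moving object, and for order intervals that property is the point at issue. If the bilateral constraint is written as two inequalities, Robinson's constraint qualification forces $d(p_0)$ to be an interior point of the positive cone, and in $L^2$ and $H^1_0$ there are no such points. To our knowledge, the three characterizations above are new, also for the classical double obstacle problem.

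Section 2 contains the general theory. Section 3 gives applications and an example showing that (H5) cannot be omitted.

## 2 General Theory

Let $X,Y,Z$ be real Hilbert spaces and $P$ a normed space. The maps $f,e,g,b$ take values in $\mathbb R,Y,\mathbb R^m,Z$. Near $(x_0,p_0)$ they are assumed to be twice Fréchet differentiable in $x$, and continuous in $(x,p)$ together with these derivatives. The bounds $z_1,z_2:P\to Z$ are continuous. Only parameters with $z_1(p)\le z_2(p)$ are considered, and $x_0$ is feasible for $(\mathcal P_{p_0})$. We assume throughout:

**(H1)** $Z$ is a vector lattice and $z\mapsto z^+$ is continuous.

Norms are written $\|\cdot\|$, while $|z|=z^++z^-$. By (H1), all lattice operations are continuous, the positive cone $Z_+$ is closed, and $\|z^+\|\le c\|z\|$. The norm need not be monotone. An *ideal* is a subspace which contains $y$ whenever it contains some $z$ with $|y|\le|z|$. We use the Riesz decomposition property and the inequality $(y+z)\wedge k\le y\wedge k+z\wedge k$ for $y,z,k\ge0$.

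We first normalize the constraints. With $\mathbf 1=(1,\dots,1)$, replace $Z$, $b$ and the gap by

$$
\mathbb R^m\times Z,\qquad \big(g-g(x_0,p_0)+\mathbf 1,\ b-z_1(p)\big),\qquad \big(\mathbf 1-g(x_0,p_0),\ z_2(p)-z_1(p)\big),
$$

and call these again $Z$, $b$ and $d(p)$. Near $(x_0,p_0)$ the problem becomes

$$
\min f(x,p)\quad\text{subject to}\quad e(x,p)=0,\quad b(x,p)\in C(p):=[0,d(p)],
$$

because the lower bound added to $g$ is inactive.

Put $\mathcal L=f+\langle\lambda,e\rangle+\langle\eta,b\rangle$, and let a prime denote differentiation in $x$. For a closed convex set $C$, let $P_C$ be the metric projection and $N_C$ the normal cone, which is empty outside $C$. The optimality system for $\xi=(x,\lambda,\eta)$ is

$$
\mathcal L'(x,p,\lambda,\eta)=0,\qquad e(x,p)=0,\qquad \eta\in N_{C(p)}(b(x,p)).\tag{2.1}
$$

Let $\xi_0=(x_0,\lambda_0,\eta_0)$ solve (2.1) for $p_0$. We write $A,E,B$ for $\mathcal L'',e',b'$ at this point, and

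$$
v_0=b(x_0,p_0),\qquad d_0=d(p_0),\qquad a_1=v_0,\qquad a_2=d_0-v_0 .
$$

Define

$$
\begin{aligned}
L&=\{y\in Z:\ |y|\le M(a_1\wedge a_2)\text{ for some }M>0\},\\
J&=\{y\in Z:\ \langle\eta_0,|y|\wedge a_1\rangle=\langle\eta_0,|y|\wedge a_2\rangle=0\}.
\end{aligned}
$$

In a function space, the elements of $L$ vanish on the active set. Those of $J$ vanish where the multiplier is nonzero and the bounds are distinct. We shall use the following hypotheses.

**(H2)** There is a finite dimensional subspace $F_1\subset L$ such that $(x,y)\mapsto(Ex,Bx+y)$ maps $X\times F_1$ onto $Y\times Z$.

**(H3)** There is a finite dimensional subspace $F_2\subset J^\perp$ such that $A$ is coercive on $\{x\in\ker E: Bx\perp F_2\}$.

These are forms of the usual nondegeneracy and strong second order conditions; compare [4, 14].

Let $\Pi_i$ be the orthogonal projection onto $F_i$. The range of $(E,\Pi_2B)$ has finite codimension in $Y\times F_2$ and is therefore closed. Hence (H3) provides $\gamma,\kappa>0$ with

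$$
\hat A:=A+\gamma(E^*E+B^*\Pi_2B)\ge\kappa I.\tag{2.2}
$$

We introduce a slack variable $v$ and put $\zeta=(\xi,v)$, $\zeta_0=(\xi_0,v_0)$,

$$
\Psi(\zeta,p)=\big(\mathcal L'(x,p,\lambda,\eta),\ e(x,p),\ b(x,p)-v\big),\qquad
\mathcal G(p)=\{\zeta:\eta\in N_{C(p)}(v)\}.
$$

Then (2.1) means that $\zeta\in\mathcal G(p)$ and $\Psi(\zeta,p)=0$. Let $\mathcal G_\rho(p)$ be the closed set of all $\zeta\in\mathcal G(p)$ with $\|\zeta-\zeta_0\|\le\rho$. Further define

$$
\begin{aligned}
D\zeta&=(Ax+E^*\lambda+B^*\eta,\ Ex,\ Bx-v),\\
\Lambda\zeta&=(\hat Ax+E^*\lambda+B^*\eta,\ -Ex,\ v-Bx),\\
U(r_1,r_2,r_3)&=(r_1+\gamma E^*r_2+\gamma B^*\Pi_2r_3,\ -r_2,\ -r_3).
\end{aligned}
$$

Thus $D=\Psi_\zeta(\zeta_0,p_0)$, the map $U$ is an isomorphism, and

$$
\Lambda\zeta=UD\zeta+(\gamma B^*\Pi_2v,0,0).\tag{2.3}
$$

We need three lemmas. All lemmas are proved at the end of this section.

**Lemma 2.1** *Under (H2) and (H3) there is $c$ such that for all $\zeta$*

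$$
\|\zeta\|^2\le c\big(\|\Lambda\zeta\|^2+\|\Pi_1\eta\|^2+\max\{0,-\langle\eta,v\rangle\}\big).
$$

**Lemma 2.2** *Let $0\le w_n\rightharpoonup w$ and $k\ge0$ in $Z$, and let $\langle\ell,\cdot\rangle$ be nonnegative on $[0,k]$. Then*

$$
\liminf_{N\to\infty}\ \liminf_{n\to\infty}\ \langle\ell,w_n\wedge Nk\rangle\ \ge\ \langle\ell,w\wedge k\rangle .
$$

**Lemma 2.3** *For every $\varepsilon>0$ there is $\rho>0$ with the following properties.*

*(a) If $\|w\|\le1$ and $|\langle\eta_0,y\rangle|\le\rho(1+\|y\|)$ for all $y\in[-w^-,w^+]$, then $\|\Pi_2w\|\le\varepsilon$.*

*(b) If $\|p-p_0\|\le\rho$ and $\zeta,\bar\zeta\in\mathcal G_\rho(p)$, then*

$$
\|\Pi_1(\eta-\bar\eta)\|\le\varepsilon\|\eta-\bar\eta\|,\qquad \|\Pi_2(v-\bar v)\|\le\varepsilon\|v-\bar v\| .
$$

The first theorem provides the solution map. For its existence, continuity of the bounds suffices.

**Theorem 2.1** *Let (H1)–(H3) hold. There is a neighbourhood of $\xi_0$ in which (2.1) has exactly one solution $\xi(p)$ for each $p$ near $p_0$. Its component $x(p)$ is a strict local solution of $(\mathcal P_p)$, and $\xi(p)\to\xi_0$ as $p\to p_0$.*

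*Suppose in addition that $d$ and $\Psi(\zeta,\cdot)$ are Lipschitz continuous near $p_0$, uniformly for $\zeta$ near $\zeta_0$, and that $|d(p)-d(\bar p)|\le M\|p-\bar p\|\,d_0$ there. Then $\xi$ is Lipschitz continuous near $p_0$.*

**Proof of Theorem 2.1:** (i) By Lemmas 2.1 and 2.3(b) and the monotonicity of $N_{C(p)}$, there are $c_0,\rho>0$ such that

$$
\|\zeta-\bar\zeta\|\le c_0\|\Lambda(\zeta-\bar\zeta)\|\qquad\text{for }\zeta,\bar\zeta\in\mathcal G_\rho(p),\ \|p-p_0\|\le\rho.\tag{2.4}
$$

In view of (2.3), Lemma 2.3(b) and the continuity of $\Psi_\zeta$, we can decrease $\rho$ so that $R_p=\Lambda-U\Psi(\cdot,p)$ has Lipschitz constant at most $1/(2c_0)$ on $\mathcal G_\rho(p)$. Consequently

$$
\|\zeta-\bar\zeta\|\le c\,\|\Psi(\zeta,p)-\Psi(\bar\zeta,p)\|\qquad\text{for }\zeta,\bar\zeta\in\mathcal G_\rho(p).\tag{2.5}
$$

This gives uniqueness.

(ii) Put $y_0=v_0+\eta_0$, $\hat v=P_{C(p)}y_0$ and $\hat\zeta=(x_0,\lambda_0,y_0-\hat v,\hat v)\in\mathcal G(p)$. The points $v_0\wedge d(p)\in C(p)$ tend to $v_0$ as $p\to p_0$, so $\limsup\|\hat v-y_0\|\le\|v_0-y_0\|$. Weak cluster points of $\hat v$ lie in $C(p_0)$, and $v_0=P_{C(p_0)}y_0$. Therefore $\hat v\to v_0$ strongly. We may thus assume $\|\hat\zeta-\zeta_0\|\le\rho/2$.

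We claim that $\Lambda\zeta=r$ has a solution in $\mathcal G_\rho(p)$ whenever $\|r-\Lambda\hat\zeta\|\le\rho/(8c_0)$. The operator

$$
\xi\mapsto\{\Lambda(\xi,v):(\xi,v)\in\mathcal G(p)\}
$$

is the sum of a bounded monotone linear operator and of $N_{C(p)}^{-1}$ acting on $\eta$. Hence it is maximal monotone [5]. By Minty's theorem, for every $\alpha>0$ there is a unique $\zeta_\alpha\in\mathcal G(p)$ with

$$
\Lambda\zeta_\alpha+\alpha(\xi_\alpha-\hat\xi)=r .
$$

It depends continuously on $r$ and equals $\hat\zeta$ for $r=\Lambda\hat\zeta$. Monotonicity gives $\alpha\|\xi_\alpha-\hat\xi\|\le\|r-\Lambda\hat\zeta\|$, and so $\|\Lambda(\zeta_\alpha-\hat\zeta)\|\le\rho/(4c_0)$. By (2.4), $\|\zeta_\alpha-\hat\zeta\|\le\rho/2$ implies $\|\zeta_\alpha-\hat\zeta\|\le\rho/4$. Since $r$ ranges over a connected set, the latter bound always holds. Thus $\Lambda\zeta_\alpha\to r$ as $\alpha\to0$, and by (2.4) $\zeta_\alpha$ converges to a solution. We denote it by $\Sigma(r)$.

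For $p$ near $p_0$ we have $\|U\Psi(\hat\zeta,p)\|\le\rho/(16c_0)$. Then $\Sigma\circ R_p$ maps $\{\zeta\in\mathcal G(p):\|\zeta-\hat\zeta\|\le\rho/8\}$ into itself and is a contraction. Its fixed point solves (2.1). It tends to $\zeta_0$ as $p\to p_0$, by (2.5) with $\bar\zeta=\hat\zeta$.

(iii) Let $(x,\lambda,\eta,v)$ be this fixed point and $A_p$ the Hessian of $\mathcal L$ there. Suppose that $x_n=x+t_nu_n$ are feasible, with $\|u_n\|=1$, $t_n\to0^+$ and $f(x_n,p)\le f(x,p)$. With $w_n=(b(x_n,p)-v)/t_n$ we have

$$
0\ge\tfrac12t_n^2\langle A_pu_n,u_n\rangle+o(t_n^2)-t_n\langle\eta,w_n\rangle,\qquad\langle\eta,w_n\rangle\le0 .
$$

Hence $\limsup\langle A_pu_n,u_n\rangle\le0$ and $\langle\eta,w_n\rangle\to0$. For $y\in[-w_n^-,w_n^+]$, both $v+t_ny$ and $v+t_n(w_n-y)$ lie in $C(p)$, so $\langle\eta,w_n\rangle\le\langle\eta,y\rangle\le0$.

Given $\varepsilon\in(0,1)$, it follows for $p$ close enough to $p_0$ and large $n$ that

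$$
\|A_p-A\|,\quad \|Eu_n\|,\quad \|Bu_n-w_n\|,\quad \|\Pi_2w_n\|\ \le\ \varepsilon .
$$

The last bound is Lemma 2.3(a) applied to $w_n/(1+\|B\|)$. Now (2.2) yields $\kappa\le\varepsilon+5\gamma\varepsilon^2$, which is false for small $\varepsilon$.

(iv) For the last assertion, note that $d(p)\ge d_0/2$ near $p_0$. Thus $k=d(\bar p)-d(p)$ satisfies $|k|\le\theta d(p)$ with $\theta=2M\|p-\bar p\|\le1$. Let $v=b(x(p),p)$ and $s=(k\wedge\theta v)\vee(-\theta v)$. Then

$$
\|s\|\le c\|p-\bar p\|,\qquad |s|\le\theta v,\qquad |k-s|=(|k|-\theta v)^+\le\theta(d(p)-v).
$$

It follows that $v+s\in C(\bar p)$ and $C(\bar p)-(v+s)\subset2(C(p)-v)$. Hence $(\xi(p),v+s)\in\mathcal G(\bar p)$. Comparing this point with the solution for $\bar p$ by means of (2.5) ends the proof. □

We turn to differentiability. Fix a direction $q$ such that $d(p_0+tq)\ge0$ for small $t\ge0$, and write

$$
p_t=p_0+tq,\qquad d_t=d(p_t),\qquad C_t=C(p_t),\qquad\delta_t=(d_t-d_0)/t .
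$$

**(H4)** The maps $\mathcal L'(x_0,\cdot,\lambda_0,\eta_0)$, $e(x_0,\cdot)$, $b(x_0,\cdot)$ and $d$ have directional derivatives $\dot{\mathcal L}'$, $\dot e$, $\dot b$ and $\delta$ at $p_0$ in the direction $q$.

**(H5)** There is $M>0$ such that $-Md_0\le\delta_t\le M(d_0+|\delta|)$ for small $t>0$.

Hypothesis (H5) holds whenever $d_t=d_0+t\delta$, since $d_t\ge0$. In particular, it is no restriction if the bounds themselves are among the parameters.

Let $T_i$ be the tangent cone of $Z_+$ at $a_i$, that is, the closure of $\{h:h\ge-Ma_i\text{ for some }M>0\}$. Define

$$
T=\{h: h\in T_1,\ \delta-h\in T_2\},\qquad
\mathcal S=\{h\in T:\langle\eta_0,h\rangle\ge\langle\eta_0,k\rangle\text{ for all }k\in T\}.
$$

The closed convex set $\mathcal S$ takes the place of the critical cone. It may be empty. To describe it we use

$$
Z_\oplus=\{y:\langle\eta_0,\cdot\rangle\ge0\text{ on }[0,|y|]\},\qquad
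Z_\ominus=\{y:\langle\eta_0,\cdot\rangle\le0\text{ on }[0,|y|]\}.
$$

**Lemma 2.4** *The sets $Z_\oplus$ and $Z_\ominus$ are closed ideals, and the following hold.*

*(a) For $0\le u\le k$, one has $\eta_0\in N_{[0,k]}(u)$ if and only if $u\in Z_\oplus$ and $k-u\in Z_\ominus$. In particular $a_1\in Z_\oplus$ and $a_2\in Z_\ominus$.*

*(b) $Z_\oplus+Z_\ominus$ is an ideal. It contains $\delta$ if and only if $\langle\eta_0,\cdot\rangle$ attains its supremum on $[0,|\delta|]$.*

*(c) $\mathcal S=\{h\in T:h\in Z_\oplus,\ \delta-h\in Z_\ominus\}$. Hence $\mathcal S-\mathcal S\subset Z_\oplus\cap Z_\ominus\subset J$ and $\mathcal S+L\subset\mathcal S$.*

We can now state the main result.

**Theorem 2.2** *Let (H1)–(H4) hold, and consider the following statements.*

*(A) $\xi$ is directionally differentiable at $p_0$ in the direction $q$.*

*(B) $t\mapsto P_{C_t}(v_0+\eta_0)$ has a right derivative at $t=0$.*

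*(C) $\liminf_{t\to0^+}t^{-1}\|x(p_t)-x_0\|<\infty$.*

*(D) $\langle\eta_0,\cdot\rangle$ attains its supremum on $[0,|\delta|]$.*

*Then (A) $\Leftrightarrow$ (B) $\Rightarrow$ (C) $\Rightarrow$ (D). If (H5) holds as well, all four statements are equivalent. Whenever (A) holds, $\mathcal S$ is nonempty and the derivative $(\dot x,\dot\lambda,\dot\eta)$ is the unique solution of*

$$
\begin{cases}
\dot{\mathcal L}'+A\dot x+E^*\dot\lambda+B^*\dot\eta=0,\\
\dot e+E\dot x=0,\\
\dot\eta\in N_{\mathcal S}(\dot b+B\dot x).
\end{cases}\tag{2.6}
$$

All derivatives are limits in norm. The next two results describe situations in which (D) need not be checked.

**Corollary 2.1** *Let (H1)–(H4) hold, and let $|d_t-d_0|\le Mt\,d_0$ for some $M$ and small $t$. Then (A) holds.*

Indeed, (H5) is satisfied, and $|\delta|\le M(a_1+a_2)$ gives (D) by Lemma 2.4.

**Theorem 2.3** *Let $Z$ satisfy (H1). If all order intervals of $Z$ are bounded, then (H2)–(H4) imply (A). If some order interval is unbounded, there is a problem with constraint space $Z$ and affine gap which satisfies (H2)–(H5) and violates (C).*

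**Remark 2.1** We compare the hypotheses with those of [8], where $d$ is constant and Corollary 2.1 applies.

- Hypothesis [8, (H4)] implies that $E$, $B$ and the derivatives of the active components of $g$ form a surjective operator. This is (H2), with $F_1$ spanned by the coordinates of the inactive components.
- Hypothesis [8, (H3)] gives our (H3), with $F_2$ spanned by the coordinates of $g$ that have positive multipliers. The stronger condition [8, (H7)] is not needed.
- The multiplier $\tilde\eta$ of [8] is a smooth function of our variables. In the notation used there, it is determined by $\langle\tilde\eta,(-y,y)\rangle=\langle\eta,y\rangle$ and $\langle\tilde\eta,(z_1,-z_2)\rangle=-\langle\eta,b\rangle$.
- Our (H1) implies polyhedricity of order intervals [15], but it is a stronger requirement. It excludes $H^2$, for instance. Remark 2.2 shows that it is needed only for constraints whose gap moves.

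The proof of Theorem 2.2 rests on the following notion. A *reference curve* is a family $(\hat v_t,\hat\eta_t)$ with $\hat\eta_t\in N_{C_t}(\hat v_t)$ for small $t>0$, such that $(\hat v_t-v_0)/t$ and $(\hat\eta_t-\eta_0)/t$ converge in norm. In the next two lemmas (H4) is assumed, $t$ runs through a positive null sequence, and

$$
h_t=(v_t-v_0)/t,\qquad\nu_t=(\eta_t-\eta_0)/t .
$$

**Lemma 2.5** *Let $v_t\in C_t$ and $h_t\rightharpoonup h$. Then $h\in T$. For every $k\in T$ there are $y_t\rightharpoonup k-h$ with $v_t+ty_t\in C_t$, and this convergence is strong if $h_t\to h$ strongly. If moreover $\eta_t\in N_{C_t}(v_t)$ and $\eta_t\to\eta_0$, then $h\in\mathcal S$.*

**Lemma 2.6** *Suppose that a reference curve exists. Let $\eta_t\in N_{C_t}(v_t)$, with $h_t$ and $\nu_t$ bounded. Then*

$$
\liminf\,\langle\nu_t,h_t-k\rangle\ge0\qquad\text{for all }k\in\mathcal S .
$$

**Proof of Theorem 2.2:** Let $\zeta_t=(x_t,\lambda_t,\eta_t,v_t)$ be the solution for $p_t$, and put $\Delta_t=(\zeta_t-\zeta_0)/t$.

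(i) We show that the existence of a reference curve implies (A) and (2.6). The point $\hat\zeta_t=(x_0,\lambda_0,\hat\eta_t,\hat v_t)$ lies in $\mathcal G(p_t)$. Both $\hat\zeta_t-\zeta_0$ and $\Psi(\hat\zeta_t,p_t)$ are $O(t)$. By (2.5), $\Delta_t$ is bounded. Expanding $\Psi(\zeta_t,p_t)=0$ gives

$$
D\Delta_t\to-(\dot{\mathcal L}',\dot e,\dot b)\quad\text{in norm}.\tag{2.7}
$$

Let $\Delta_t\rightharpoonup\dot\zeta=(\dot x,\dot\lambda,\dot\eta,\dot v)$ along a null sequence. Then $\dot v\in\mathcal S$ by Lemma 2.5, and $D(\Delta_t-\dot\zeta)\to0$ by (2.7). Since $\Pi_1$ and $\Pi_2$ have finite rank, (2.3) yields

$$
\Lambda(\Delta_t-\dot\zeta)\to0,\qquad\Pi_1(\nu_t-\dot\eta)\to0 .
$$

Lemma 2.6 with $k=\dot v$ gives $\liminf\langle\nu_t-\dot\eta,h_t-\dot v\rangle\ge0$. Therefore $\Delta_t\to\dot\zeta$ strongly, by Lemma 2.1. Applying Lemma 2.6 with arbitrary $k\in\mathcal S$, we now obtain $\dot\eta\in N_{\mathcal S}(\dot v)$. Together with (2.7) this is (2.6).

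Let $\zeta$ be the difference of two solutions of (2.6), each completed by $\dot v=\dot b+B\dot x$. Then $D\zeta=0$ and $\langle\eta,v\rangle\ge0$. Lemma 2.4(c) gives $\Pi_2v=0$ and $\Pi_1\eta=0$. Hence $\zeta=0$ by (2.3) and Lemma 2.1. Thus the cluster point is unique, and $\Delta_t$ converges as $t\to0^+$.

(ii) If (A) holds, then $(v_t,\eta_t)$ is a reference curve. So (A) is equivalent to the existence of a reference curve, which depends only on $v_0$, $\eta_0$ and the sets $C_t$. The problem

$$
\min\tfrac12\|x-v_0-\eta_0\|^2\quad\text{subject to}\quad x\in C(p)\tag{2.8}
$$

has the same $v_0,\eta_0,C_t$ and satisfies (H1)–(H4) with $F_1=F_2=\{0\}$. For it, (A) reduces to (B). This proves (A) $\Leftrightarrow$ (B). Clearly (A) implies (C).

(iii) If (C) holds, then $h_t=(b(x_t,p_t)-v_0)/t$ is bounded along a null sequence, and $\eta_t\to\eta_0$ by Theorem 2.1. Lemma 2.5 provides $h\in\mathcal S$. Then $\delta=h+(\delta-h)\in Z_\oplus+Z_\ominus$, and (D) follows from Lemma 2.4.

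(iv) Assume (D) and (H5), and let $u$ be a maximizer on $[0,|\delta|]$. Put

$$
u_1=2M(a_1+u)\in Z_\oplus,\qquad u_2=2M(a_2+|\delta|-u)\in Z_\ominus,\qquad k_t=\delta_t+Md_0 .
$$

Then $0\le k_t\le u_1+u_2$ and $d_t=(1-tM)d_0+tk_t$. For small $t$ define

$$
\hat v_t=(1-tM)a_1+t\,(k_t\wedge u_1),\qquad\text{so that}\qquad d_t-\hat v_t=(1-tM)a_2+t\,(k_t-u_1)^+ .
$$

The first element is nonnegative and lies in $Z_\oplus$. The second is nonnegative and lies in $Z_\ominus$, because $(k_t-u_1)^+\le u_2$. Thus $\eta_0\in N_{C_t}(\hat v_t)$ by Lemma 2.4(a). By (H1),

$$
(\hat v_t-v_0)/t\to(\delta+Md_0)\wedge u_1-Ma_1 .
$$

Hence $(\hat v_t,\eta_0)$ is a reference curve, and (A) follows from (i). □

**Proof of Theorem 2.3:** Let all order intervals be bounded. Then there is $c$ such that $0\le y\le z$ implies $\|y\|\le c\|z\|$. Otherwise we could choose $0\le y_n\le k_n$ with $\|k_n\|\le2^{-n}$ and $\|y_n\|\ge n$, and $[0,\sum k_n]$ would be unbounded.

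We show that $\pi(k)=P_{[0,k]}(v_0+\eta_0)$ is Lipschitz continuous on $Z_+$. Let $u=\pi(k)$, $\bar u=\pi(\bar k)$, $w=\bar u-u$, $r=\bar k-k$, and

$$
s=w^+\wedge r^+-w^-\wedge r^- .
$$

Then

$$
0\le u\wedge\bar u\le u+s\le\bar u\vee\big((u\vee\bar u)-r^-\big)\le\bar k ,
$$

and by symmetry $\bar u-s\in[0,k]$. Inserting these points in the variational inequalities for $\bar u$ and $u$ and adding gives $\|w\|^2\le\langle w,s\rangle$. Thus $\|w\|\le\|s\|\le c\|r\|$.

For fixed small $\tau>0$, the interval $[0,|\delta_\tau|]$ is weakly compact. Theorem 2.2, applied to (2.8) with the affine gap $d_0+t\delta_\tau$, shows that $t\mapsto\pi(d_0+t\delta_\tau)$ has a right derivative at $0$. Moreover

$$
\limsup_{t\to0^+}t^{-1}\|\pi(d_t)-\pi(d_0+t\delta_\tau)\|\le c\|\delta-\delta_\tau\| .
$$

Letting $\tau\to0$, we see that the difference quotients of $\pi(d_t)$ are Cauchy. This is (B), and (A) follows.

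Conversely, let $[0,\delta]$ be unbounded for some $\delta\ge0$. By the uniform boundedness principle, some $\langle\eta_0,\cdot\rangle$ is unbounded above on it. Consider the minimization of $\frac12\|x-\eta_0\|^2$ over $0\le x\le p\delta$, with $p_0=0$ and $q=1$. It satisfies (H2)–(H5) and violates (D), hence also (C). □

**Proof of Lemma 2.1:** By (H2), the map $(\lambda,\eta)\mapsto(E^*\lambda+B^*\eta,\Pi_1\eta)$ is bounded below. The first and third components of $\Lambda\zeta$ therefore give

$$
\|\zeta\|\le c\,(\|x\|+\|\Lambda\zeta\|+\|\Pi_1\eta\|).
$$

Further, $\langle\Lambda\zeta,\xi\rangle=\langle\hat Ax,x\rangle+\langle\eta,v\rangle$, so $\kappa\|x\|^2\le\|\Lambda\zeta\|\|\zeta\|-\langle\eta,v\rangle$. The claim follows by Young's inequality. □

**Proof of Lemma 2.2:** We average as in the Banach–Saks theorem. Let $\Gamma=1+\sup\|w_n-w\|^2$ and fix $N\in\mathbb N$. Pass to a subsequence which realizes the inner lower limit and for which $w_n\wedge Nk\rightharpoonup y$.

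For each $m$, choose $m\le n_1<\dots<n_N$ such that $|\langle w_{n_i}-w,w_{n_j}-w\rangle|\le1/N$ for $i\ne j$. The mean $\bar w_m$ of these $N$ elements satisfies $\|\bar w_m-w\|^2\le\Gamma/N$ and

$$
0\le\bar w_m\wedge k\le\frac1N\sum_{j=1}^N w_{n_j}\wedge Nk .
$$

The right side tends weakly to $y$ as $m\to\infty$. A weak cluster point $u$ of $\bar w_m\wedge k$ thus satisfies $0\le u\le y\le Nk$, whence $\langle\ell,y\rangle\ge\langle\ell,u\rangle$. Finally,

$$
\|u-w\wedge k\|\le\sup\{\|z\wedge k-w\wedge k\|:\|z-w\|^2\le\Gamma/N\},
$$

which tends to $0$ as $N\to\infty$ by (H1). □

**Proof of Lemma 2.3:** (a) Otherwise there are $w_n$ which satisfy the assumption with $\rho=1/n$ and have $\|\Pi_2w_n\|>\varepsilon$. Along a subsequence, $w_n^\pm\rightharpoonup w_\pm$. For fixed $N$ the elements $w_n^\pm\wedge Na_i$ are bounded, so $\langle\eta_0,w_n^\pm\wedge Na_i\rangle\to0$.

Since $\eta_0\in N_{C(p_0)}(v_0)$, Lemma 2.2 applies with $(\ell,k)=(\eta_0,a_1)$ and with $(\ell,k)=(-\eta_0,a_2)$. It gives $w_\pm\in J$. Hence $\Pi_2w_n\to0$, a contradiction.

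(b) Let $\theta=\|\bar v-v\|>0$ and $w=(\bar v-v)/\theta$. For $y\in[-w^-,w^+]$, both $v+\theta y$ and $\bar v-\theta y$ lie between $v\wedge\bar v$ and $v\vee\bar v$. Thus $\langle\eta,y\rangle\le0\le\langle\bar\eta,y\rangle$, and so $|\langle\eta_0,y\rangle|\le\rho\|y\|$. Part (a) gives the second estimate.

For the first, let $y$ belong to an orthonormal basis of $F_1$, with $|y|\le M(a_1\wedge a_2)$. Put

$$
k=M\big(v\wedge\bar v\wedge(d(p)-v)\wedge(d(p)-\bar v)\big),\qquad\tilde y=(y\wedge k)\vee(-k).
$$

The points $v\pm\tilde y/M$ and $\bar v\pm\tilde y/M$ lie in $C(p)$, so $\tilde y$ is orthogonal to $\eta$ and $\bar\eta$. Hence $|\langle\eta-\bar\eta,y\rangle|\le\|\eta-\bar\eta\|\,\|y-\tilde y\|$. By (H1), $\|y-\tilde y\|$ is uniformly small for small $\rho$. □

**Proof of Lemma 2.4:** By the Riesz decomposition property, $Z_\oplus$ and $Z_\ominus$ are ideals, and so is their sum. They are closed, because $y_n\to y$ and $0\le u\le|y|$ imply $u\wedge|y_n|\to u$.

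(a) For necessity, test with $u-y$ for $0\le y\le u$ and with $u+y$ for $0\le y\le k-u$. For sufficiency, note that $z\in[0,k]$ implies $(z-u)^+\le k-u$ and $(z-u)^-\le u$.

(b) If the supremum is attained, then $|\delta|\in Z_\oplus+Z_\ominus$ by (a), and so $\delta$ lies in this ideal. Conversely, let $\delta=y_1+y_2$ with $y_1\in Z_\oplus$ and $y_2\in Z_\ominus$. Then $u=|\delta|\wedge|y_1|$ satisfies $|\delta|-u\le|y_2|$. It is a maximizer by (a).

(c) The cone $T_i$ is invariant under addition of positive elements. By (H1) it contains $-h^-$ together with $h$. Let $h\in\mathcal S$ and $0\le y\le|h|$. Then $h-y\ge-2h^-$, so $h-y\in T$ and $\langle\eta_0,y\rangle\ge0$. Thus $h\in Z_\oplus$, and in the same way $\delta-h\in Z_\ominus$.

Conversely, let $h\in T$ have these two properties, and let $k\in T$. Then $k^-$ is a limit of nonnegative elements dominated by multiples of $a_1$, so $k^-\in Z_\oplus$. From $(h-k)^+\le|h|+k^-$ we obtain $(h-k)^+\in Z_\oplus$. Similarly $(k-h)^+\in Z_\ominus$. Hence $\langle\eta_0,k-h\rangle\le0$.

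The final inclusions follow from this description, since $\eta_0$ vanishes on the ideal $Z_\oplus\cap Z_\ominus$ and $L\subset T_1\cap T_2\cap Z_\oplus\cap Z_\ominus$. □

**Proof of Lemma 2.5:** We have $a_1+th_t\ge0$ and $a_2+t(\delta_t-h_t)\ge0$. Since $T_1$ and $T_2$ are weakly closed, $h\in T$.

Let $k\in T$. As $T_1$ and $T_2$ are tangent cones of a convex set, there are $k_t^1\to k$ and $k_t^2\to k$ with $v_0+tk_t^1\ge0$ and $v_0+tk_t^2\le d_t$. Put

$$
y_t=(k_t^2-h_t)^+-(k_t^1-h_t)^- .
$$

Then $-v_t\le ty_t\le d_t-v_t$. The elements $y_t-(k_t^2-h_t)$ are bounded in norm. Their moduli are at most $|k_t^2-k_t^1|$, which tends to $0$ in norm. Since $Z_+$ is weakly closed, their only weak cluster point is $0$. Hence $y_t\rightharpoonup k-h$. If $h_t\to h$, the convergence is strong by (H1).

Under the last assumption, $\langle\eta_t,y_t\rangle\le0$ gives $\langle\eta_0,k-h\rangle\le0$. □

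**Proof of Lemma 2.6:** Let $\hat h_t\to\hat h$ and $\hat\nu_t\to\hat\nu$ be the difference quotients of the reference curve. By Lemma 2.5, $\hat h\in\mathcal S$.

(i) Let $k\in\mathcal S$ and $y=k-\hat h$, so that $y\in Z_\oplus\cap Z_\ominus$. Lemma 2.5 gives $\tilde y_t\to y$ with $\hat v_t+t\tilde y_t\in C_t$. The truncations $y_t=\tilde y_t^+\wedge y^+-\tilde y_t^-\wedge y^-$ lie in $[-\tilde y_t^-,\tilde y_t^+]$ and satisfy $|y_t|\le|y|$. Therefore

$$
y_t\to k-\hat h,\qquad\hat v_t+ty_t\in C_t,\qquad\langle\eta_0,y_t\rangle=0.\tag{2.9}
$$

In particular $t\langle\hat\nu_t,y_t\rangle=\langle\hat\eta_t,y_t\rangle\le0$, and so

$$
\langle\hat\nu,k-\hat h\rangle\le0\qquad\text{for all }k\in\mathcal S.\tag{2.10}
$$

(ii) We prove that

$$
\limsup\ t^{-1}\langle\eta_0,h_t-\hat h_t\rangle\le0.\tag{2.11}
$$

Put $w_t=(h_t-\hat h_t)^+$. Pass to a subsequence which realizes the upper limit of $t^{-1}\langle\eta_0,w_t\rangle$ and for which $w_t\rightharpoonup w\ge0$. The points

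$$
\hat v_t+tw_t=v_t\vee\hat v_t\qquad\text{and}\qquad v_t-tw_t=v_t\wedge\hat v_t
$$

lie in $C_t$. Hence $\langle\hat\eta_t,w_t\rangle\le0\le\langle\eta_t,w_t\rangle$, and $\langle\eta_0,w\rangle=0$. By Lemma 2.5, $\hat h+w\in T$, and so $\hat h+w\in\mathcal S$. Lemma 2.4(c) gives $w\in Z_\oplus\cap Z_\ominus$ and $\hat h+[0,w]\subset\mathcal S$. By (2.10), $\ell=-\hat\nu$ is nonnegative on $[0,w]$.

For every $N$ we have $\hat v_t+t(w_t-w_t\wedge Nw)\in C_t$ and $\langle\eta_0,w_t\wedge Nw\rangle=0$. Testing $\hat\eta_t=\eta_0+t\hat\nu_t$ with this point yields

$$
t^{-1}\langle\eta_0,w_t\rangle\le-\langle\hat\nu_t,\,w_t-w_t\wedge Nw\rangle .
$$

Consequently

$$
\limsup t^{-1}\langle\eta_0,w_t\rangle\le\langle\ell,w\rangle-\liminf\langle\ell,w_t\wedge Nw\rangle .
$$

Letting $N\to\infty$ and using Lemma 2.2 with $k=w$, we see that the left side is at most $0$.

The substitution $(v,\eta)\mapsto(d_t-v,-\eta)$, applied to both families and to the reference point, preserves the assumptions. It turns this estimate into

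$$
\limsup t^{-1}\langle-\eta_0,(h_t-\hat h_t)^-\rangle\le0 .
$$

Adding the two estimates proves (2.11).

(iii) Testing $\eta_t=\eta_0+t\nu_t$ with the point $\hat v_t+ty_t$ from (2.9) gives

$$
\langle\nu_t,\,h_t-\hat h_t-y_t\rangle\ge-t^{-1}\langle\eta_0,h_t-\hat h_t\rangle .
$$

Since $\hat h_t+y_t\to k$ and $\nu_t$ is bounded, the lemma follows from (2.11). □

**Remark 2.2** Theorems 2.1 and 2.2 remain valid if $b$ has a further component, with values in an arbitrary Hilbert space, which is constrained to a fixed closed convex set. This set must be polyhedric at the reference pair: the radial directions orthogonal to the multiplier are dense in the critical cone $\mathcal K$. The spaces $F_1,F_2$ are still taken in $Z$, statement (D) refers to $Z$, and $\mathcal S$ is replaced by $\mathcal S\times\mathcal K$.

Indeed, $\Pi_1$ and $\Pi_2$ do not act on the new component, and a constant serves as its reference curve. So only the last assertion of Lemma 2.5 and Lemma 2.6 have to be checked for it, and here the argument of [11, 13] applies. From $\langle\eta_0,h_t\rangle\le0\le\langle\eta_t,h_t\rangle$, weak limits of $h_t$ lie in $\mathcal K$. For radial $k\in\mathcal K$ and small $t$,

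$$
\langle\nu_t,h_t-k\rangle\ge-t^{-1}\langle\eta_0,h_t\rangle\ge0,
$$

and density does the rest. With this extension, Theorem 2.2 contains the differentiability assertion of [8, Theorem 2.4] also for cones that do not define a lattice.

## 3 Applications

The following problems illustrate the criterion (D). They are stated in the original variables, with bounds $z_1,z_2$, so that $\delta=\dot z_2-\dot z_1$.

### 3.1 The double obstacle problem

Let $\Omega\subset\mathbb R^n$ be open and bounded, and consider

$$
\min\ \tfrac12\int_\Omega|\nabla u|^2-\langle k,u\rangle\quad\text{over }u\in H_0^1(\Omega),\ z_1\le u\le z_2 .
$$

The parameter is $p=(k,z_1,z_2)\in H^{-1}\times H^1_0\times H^1_0$. Hypotheses (H1)–(H5) hold with $F_1=F_2=\{0\}$ for every direction $(\dot k,\dot z_1,\dot z_2)$ that keeps the obstacles ordered for small $t$. The multiplier $\eta_0$ represents $k+\Delta u_0$.

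Thus the solution is directionally differentiable in $H^1_0$ if and only if $k+\Delta u_0$ attains its supremum on $[0,|\dot z_2-\dot z_1|]$. This is always the case if $|\dot z_2-\dot z_1|\le M(z_2-z_1)$. Neither continuity nor separation of the obstacles is used.

Suppose now that $k+\Delta u_0=m_2-m_1$, with mutually singular nonnegative measures $m_i\in H^{-1}$. We use quasi-continuous representatives. Testing with $\varphi|y|$, where $\varphi$ is smooth and $0\le\varphi\le1$, shows that $y\in Z_\oplus$ if and only if $|y|(m_2-m_1)\ge0$, that is, $y=0$ $m_1$-a.e. Likewise $y\in Z_\ominus$ if and only if $y=0$ $m_2$-a.e. Hence differentiability is equivalent to the existence of $h\in H_0^1$ with

$$
h=\dot z_1\quad m_1\text{-a.e.},\qquad h=\dot z_2\quad m_2\text{-a.e.}\tag{3.1}
$$

The cone $T_i$ consists of the functions that are nonnegative quasi-everywhere on $\{a_i=0\}$ [13]. By (2.6), the derivative therefore minimizes $\frac12\int|\nabla h|^2-\langle\dot k,h\rangle$ subject to (3.1) and

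$$
h\ge\dot z_1\ \text{ q.e. on }\{u_0=z_1\},\qquad h\le\dot z_2\ \text{ q.e. on }\{u_0=z_2\}.
$$

### 3.2 Bounds that touch at one point

Let $X=Z=H^1(-1,1)$ and $u_0(s)=s|s|$. For $\theta\ge0$ let $u_\theta$ solve

$$
\min\ \tfrac12\|u-u_0\|^2-\int_{-1}^1u(s)\operatorname{sgn}s\,ds\quad\text{subject to}\quad|u(s)|\le s^2+\theta .
$$

For $\theta=0$ the solution is indeed $u_0$. We claim that

$$
\tfrac1{12}\,\theta^{3/2}\le\|u_\theta-u_0\|^2\le6\,\theta^{3/2}\qquad\text{for }0<\theta\le\tfrac1{36}.\tag{3.2}
$$

The function $h=(u_\theta-u_0)/\theta$ minimizes

$$
\tfrac\theta2\|h\|^2+\int_{-1}^1(1-h\operatorname{sgn}s)\,ds
$$

under the constraint, and the integrand is nonnegative. The feasible competitor $\max\{-1,\min\{1,s/\sqrt\theta\}\}$ has value at most $3\sqrt\theta$. This gives the upper bound. It also shows that $h\ge\frac12$ at some point of $[0,6\sqrt\theta]$ and $h\le-\frac12$ at some point of $[-6\sqrt\theta,0]$. Hence $1\le12\sqrt\theta\,\|h\|^2$, which is the lower bound. We also obtain $\|u_\theta-u_0\|_{L^1}=O(\theta)$.

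Now take $\theta=|p|^\alpha$, $p_0=0$ and $q=1$. Hypotheses (H1)–(H4) hold for all $\alpha\ge1$.

- For $\alpha=1$, (H5) holds and (D) fails. The solution moves at the exact rate $t^{3/4}$.
- For $1<\alpha<4/3$ we have $\delta=0$, so (D) holds. Nevertheless (C) fails.
- For $\alpha=4/3$, (C) holds. The difference quotients tend to $0$ weakly, but by (3.2) not strongly, so (A) fails.

Thus, without (H5), neither (D) $\Rightarrow$ (C) nor (C) $\Rightarrow$ (A) is true.

### 3.3 Optimal control with state constraints

Consider

$$
\begin{aligned}
\min\ &\tfrac12|y(0)-y^0|^2+\tfrac12\int_0^1\big(|y-y_d|^2+|u|^2\big)\,ds\\
\text{subject to }\ &dy/ds=A_0y+B_0u,\qquad z_1(p)\le c^Ty\le z_2(p),
\end{aligned}
$$

with $(y,u)\in H^1(0,1;\mathbb R^n)\times L^2(0,1;\mathbb R^l)$, $Z=H^1(0,1)$ and $B_0^Tc\ne0$. The last condition allows one to prescribe $c^Ty$ and the residual of the differential equation arbitrarily, so (H2) holds with $F_1=\{0\}$. The cost is coercive on $\ker E$, which gives (H3).

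Let the bounds be continuous and directionally differentiable in $H^1$. Suppose that the corridor opens wherever it is closed, that is, $\delta>0$ on $\{d_0=0\}$. Since $\delta_t\to\delta$ uniformly, (H5) holds.

Then solution and multipliers are directionally differentiable if and only if each point of $\{d_0=0\}$ has a neighbourhood on which the functional $\langle\eta_0,\cdot\rangle$ is nonnegative or nonpositive. To see this, let $\delta=y_1+y_2$ with $y_1\in Z_\oplus$ and $y_2\in Z_\ominus$. At each point of $\{d_0=0\}$, one of these continuous functions is nonzero, which gives the sign of $\eta_0$ nearby. Conversely, a partition of unity splits $\delta$ into finitely many pieces supported in such neighbourhoods and one piece dominated by a multiple of $d_0$. All these pieces lie in $Z_\oplus+Z_\ominus$.

### 3.4 Optimal control with control and energy constraints

Let $S$ be a bounded linear control-to-state operator on $L^2(0,1;\mathbb R^l)$, and consider

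$$
\min\ \tfrac12\|Su-y_d\|^2+\tfrac12\|u\|^2\quad\text{subject to}\quad\|u\|^2\le\beta,\quad z_1(p)\le u\le z_2(p).
$$

For this combination of constraints, with the norm bound active, [8, Section 3.4] obtains Hölder continuity only.

Suppose that some component of the optimal control $u_0$ is nonzero and strictly between its bounds on a set of positive measure. With $k=(u_0-z_1(p_0))\wedge(z_2(p_0)-u_0)$, the element $y=(u_0\wedge k)\vee(-k)$ satisfies $\langle u_0,y\rangle>0$. Hence (H2) holds with $F_1$ spanned by $(0,y)$. This implies Robinson's constraint qualification for the normalized problem, so multipliers exist [4]. Since $A\ge I$, (H3) holds as well.

Order intervals in $L^2$ are bounded. By Theorem 2.3, the optimal control and its multipliers are therefore directionally differentiable for all ordered bounds that are continuous and directionally differentiable in $L^2$.
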